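# From Affine to Polyhedral Systems: Deciding Consistency on the Two-Sided Time Axis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper solves the consistency problem for behaviors defined by finitely many linear difference inequalities with constant coefficients, $R(\sigma)w\ge c$, with real-valued signals and time axis $\mathbb Z$. We show that every nonempty behavior of this kind contains a finitely parametrized trajectory: outside a finite window, it is one exponential polynomial with positive rates in the past and another in the future. We characterize nonemptiness by finite-dimensional sign conditions, one at each point of $[0,\infty]$, coupled only through two growth rates per inequality. For rational coefficients, the criterion yields a decision procedure, and we prove that the problem is $\mathrm P^{\mathrm{NP}}$-complete. Its counterpart on the half-line was recently shown to be NP-complete, so the two-sided problem is strictly harder unless $\mathrm{NP}=\mathrm{coNP}$.

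## 1 Introduction

Behavioral systems theory identifies a system with its set of trajectories [2]. The first question about a representation is therefore whether it has any trajectories. For linear systems the zero trajectory settles it. Padoan, Eising, and Markovsky [1] observe that affine systems are different. The equation $R(\sigma)w=c$ may have no solution on $\mathbb Z$, and a solvable equation may have no constant solution. They characterize consistency through the syzygies of $R$, and they call for a similar understanding of wider model classes, positive systems among them.

The affine models used in predictive control come with constraints. Adding linear constraints to an affine system gives a *polyhedral* system, described by $R(\sigma)w\ge c$. For this class, syzygies with nonnegative coefficients detect only contradictions that occur within a finite window. A polyhedral system can be feasible on every finite window, and even on both half-lines, and still be empty.

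This paper gives a complete answer for polyhedral systems on $\mathbb Z$, the time axis of [1]. Each slack variable of a trajectory has a growth rate in the future and one in the past. When these rates leave a gap, the $z$-transform of the slack must be positive throughout the gap. We show that these interval conditions, together with conditions at the rates themselves, are the only obstructions to consistency.

*Related work.* Behaviors defined by inequalities are considered in [3], [4], [6]. Ten Dam and Nieuwenhuis [4] conjectured a Farkas lemma with finite multipliers for such behaviors on $\mathbb Z$, and Borisevich [5] disproved it by exploiting the behavior at $t\to\pm\infty$.

On the half-line $t\ge0$, consistency is the nontermination problem for linear-constraint loops [7]. It was solved for deterministic loops by Tiwari [8] and in dimension two in [9]. Two recent papers settle the general case over the reals. The first [10] proves decidability and the existence of exponential-polynomial runs, and the second [11] proves NP-completeness. These are the closest results to ours. Our Lemma 4 concerns one end of the time axis and should be viewed as a local form of them. We prove it because we need to retain values of transforms and the boundary term that joins the two ends.

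Finitely supported nonnegative solutions are governed by the local–global principle of Einsiedler, Mouat, and Tuncel [12]; see also Dong [13]. Our gluing argument follows the idea of that principle, with poles allowed. Filters that make a sequence nonnegative go back to Poincaré [14]. To the best of our knowledge, decidability of consistency on $\mathbb Z$ has not been established before.

*Contributions.* For real-valued signals on $\mathbb Z$, we prove that (i) every nonempty polyhedral system contains a finitely parametrized trajectory, (ii) consistency is equivalent to a family of finite-dimensional local conditions, and (iii) for rational coefficients, consistency is $\mathrm P^{\mathrm{NP}}$-complete.

*Paper organization.* Section 2 explains why half-line results do not suffice. Section 3 introduces polyhedral systems and Section 4 states the criterion and its complexity. Section 5 discusses consequences, Section 6 works out an example, and Section 7 concludes. The proofs are collected in the appendix.

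*Notation and terminology.* The shift is $(\sigma w)(t)=w(t+1)$. Inequalities between vectors or sequences hold entrywise and at all times. The $i$-th row of a matrix $R$ is $R_i$, and $R_S$ collects the rows indexed by $S$. For a scalar sequence $v$, set
$$\hat v^+(\lambda)=\sum_{t\ge0}v(t)\lambda^{-t},\qquad \hat v^-(\lambda)=\sum_{t<0}v(t)\lambda^{-t},\qquad \hat v=\hat v^++\hat v^-.$$
Its *forward rate* is $\alpha(v)=\limsup_{t\to\infty}|v(t)|^{1/t}$. Its *backward rate* is $\beta(v)=1/\limsup_{t\to\infty}|v(-t)|^{1/t}$. Thus $\hat v^+$ converges for $\lambda>\alpha(v)$, and $\hat v^-$ for $0<\lambda<\beta(v)$.

For $f\in\mathbb R(\xi)^q$, let $[f]_+(t)$ and $[f]_-(t)$ be the coefficients of $\xi^{-t}$ in the Laurent expansions of $f$ at $\infty$ and at $0$. Then $R(\sigma)[f]_\pm=[Rf]_\pm$ for every polynomial matrix $R$. A *positive filter* is a nonzero polynomial with nonnegative coefficients. The class $\mathrm P^{\mathrm{NP}}$ consists of the problems solvable in polynomial time with an NP oracle.

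## 2 A motivating example

The affine system $\sigma k=k+1$ has no constant trajectory [1, Example 1]. Combine it with two constraints and an input:
$$\sigma k=k+1,\qquad e\ge k,\qquad e\ge -k,\qquad (\sigma-1)^2e=u. \tag{1}$$

If $u=0$, then (1) has the solution $k=e=t$ on $t\ge0$ and the solution $k=-e=t$ on $t\le0$. It has no solution on $\mathbb Z$, since an affine function of $t$ cannot dominate $|k|$.

If instead $u\ge0$ and $\sum_tu(t)>2$, then (1) has a solution. Choose the nondecreasing sequence $\sigma e-e$ to pass from below $-1$ to above $1$, and add a large constant to $e$. Hence, for $u\ge0$ and up to scaling, (1) expresses that *$u$ is nonzero at some time*. The far past and the far future may both be feasible while the transition between them is not.

A single closed formula is not enough either. Replace the last equation of (1) by $|\sigma e-e|\le1$. Then $k=t$, $e=|t|$ is a solution. No exponential polynomial with positive rates is a solution, because bounded increments on $\mathbb Z$ would force $e$ to be affine.

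## 3 Polyhedral systems

### 3.1 Inequality representations

Let $R\in\mathbb R^{g\times q}[\xi]$ have degree at most $d$, with $d\ge1$, and let $c\in\mathbb R^g$. The associated *polyhedral system* is
$$\mathcal B(R,c)=\{\,w:\mathbb Z\to\mathbb R^q \mid R(\sigma)w\ge c\,\}.$$
The pair $(R,c)$ is *consistent* if this set is nonempty. Equations can be written as pairs of inequalities, so the class contains the affine systems of [1].

The *slack support* of a solution of $R(\sigma)w\ge0$ is the set of rows $i$ for which $R_i(\sigma)w$ is not the zero sequence. The pair $(R,c)$ is consistent if and only if the homogeneous system
$$R(\sigma)w-cs\ge0,\qquad \sigma s-s\ge0,\qquad s-\sigma s\ge0,\qquad s\ge0 \tag{2}$$
has a solution whose slack support contains the last row. In that case $s$ is a positive constant and $w/s\in\mathcal B(R,c)$.

### 3.2 Offset trajectories

An *exponential polynomial with positive rates* is a finite sum $\sum_j\lambda_j^tp_j(t)$, with $\lambda_j>0$ and $p_j$ vector polynomials. A trajectory is *elementary* if it coincides with one such function for all large $t$, and with a possibly different one for all large $-t$. By partial fractions, $[f]_++[b]_-$ is elementary whenever all finite poles of $f$ and $b$ lie in $[0,\infty)$.

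**Theorem 1 (Elementary offset trajectories).** Every nonempty polyhedral system $\mathcal B(R,c)$ contains an elementary trajectory.

Thus consistency never requires oscillating modes, faster-than-exponential growth, or fractional powers of $t$.

## 4 Consistency

### 4.1 A local–global criterion

By (2), it suffices to determine the slack supports of $R(\sigma)w\ge0$. A *profile* is a triple $(I,\alpha,\beta)$, with $I\subseteq\{1,\dots,g\}$, $\alpha\in[0,\infty)^g$, and $\beta\in(0,\infty]^g$. We write $Z$ for the complement of $I$ and require $\alpha_i=0$ and $\beta_i=\infty$ for $i\in Z$. The numbers $\alpha_i$ and $\beta_i$ are candidate rates for the $i$-th slack. No order between them is imposed.

The profile is *admissible at* $\mu\in(0,\infty)$ if there are $f,b\in\mathbb R(\xi)^q$ such that, for every row $i$:

- **(L1)** $R_if$ has no pole at $\mu$ if $\alpha_i<\mu$, and $(R_if)(\lambda)\to+\infty$ as $\lambda\downarrow\mu$ if $\alpha_i=\mu$.
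- **(L2)** $R_ib$ has no pole at $\mu$ if $\beta_i>\mu$, and $(R_ib)(\lambda)\to+\infty$ as $\lambda\uparrow\mu$ if $\beta_i=\mu$.
- **(L3)** $R_i(f+b)$ is identically zero if $i\in Z$, and is positive at $\mu$ if $i\in I$ and $\alpha_i<\mu<\beta_i$.

It is *admissible at* $0$ if there is $x\in\mathbb R(\xi)^q$ with $R_Zx=0$ and $(R_ix)(\lambda)>0$ for all small $\lambda>0$ and all $i\in I$ with $\alpha_i=0$. Admissibility *at* $\infty$ is defined in the same way, with large $\lambda$ and the rows $i\in I$ with $\beta_i=\infty$.

We call $(f,b)$, or $x$, a *local solution*. Local solutions at different points need not be related. A profile is *admissible* if it is admissible at every point of $[0,\infty]$.

**Theorem 2 (Local–global criterion).** Let $R\in\mathbb R^{g\times q}[\xi]$ have degree at most $d$, and let $I\subseteq\{1,\dots,g\}$. The following are equivalent.

1. $R(\sigma)w\ge0$ has a solution on $\mathbb Z$ with slack support $I$.
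2. $R(\sigma)w\ge0$ has an elementary solution with slack support $I$.
3. There is an admissible profile $(I,\alpha,\beta)$.

Set $N=4d(q+1)+4$. If these statements hold, the profile can be chosen to have the following local solutions: Laurent polynomials in $\xi-\mu$ with exponents in $[-N,N]$ at each $\mu\in(0,\infty)$, and polynomials of degree at most $N$ at $0$ and $\infty$.

Once the orders of the poles are fixed, each local condition is therefore a finite linear program.

### 4.2 Complexity

**Theorem 3 (Complexity of consistency).** Let $R$ and $c$ be rational, with all coefficient matrices of $R$ listed in binary. Deciding whether $\mathcal B(R,c)$ is nonempty is $\mathrm P^{\mathrm{NP}}$-complete under polynomial-time many-one reductions. Hardness holds already for $d=1$. If $\mathcal B(R,c)$ is nonempty, the rows that hold with equality on all of it can be computed in polynomial time with an NP oracle.

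## 5 Discussion

### 5.1 Distinct time axes, distinct problems

Conditions (L1) and (L2) ask for suitable modes at finitely many rates. Condition (L3) must hold on whole intervals, whose endpoints are chosen through (L1) and (L2). This interaction is the source of the hardness in Theorem 3. Unless $\mathrm{NP}=\mathrm{coNP}$, two-sided consistency has no polynomial-time many-one reduction to the half-line problem of [11]. Under the same assumption, neither consistency nor inconsistency always has a certificate checkable in polynomial time.

### 5.2 Informative experiments under constraints

The fundamental lemma of [1] rests on a rank condition for the Hankel matrix $H_L$ of depth $L$, augmented by a row of ones. The next result says when a trajectory that respects given constraints at all times can meet this condition.

**Corollary 1 (Constrained experiments).** Let $\mathcal P=\{w\mid P(\sigma)w=c_0\}$ be a nonempty controllable affine system. Let $\mathcal B=\mathcal P\cap\mathcal B(R,c)$ and $L>d$. There exist $w\in\mathcal B$ and $T\ge L$ with
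$$\operatorname{rank}\begin{bmatrix}H_L(w|_{[1,T]})\\ \mathbf 1^{\top}\end{bmatrix}=\dim\mathcal P|_{[1,L]}+1$$
if and only if $\mathcal B$ is nonempty and every row of $R(\sigma)w\ge c$ that is an equality on $\mathcal B$ is an equality on $\mathcal P$. For rational data, this is decidable.

## 6 Example

Fix $a>0$ and add to (1) the constraints
$$0\le u\le m_1,\qquad u\le m_2,\qquad \sigma m_1=m_1,\qquad \sigma m_2=4m_2,\qquad (\sigma-a)^2u\ge0.$$
For every $a$, the system is feasible on each half-line, with $u=0$. *On $\mathbb Z$, it is consistent if and only if $a\notin[1,4]$.*

Indeed, (1) forces $u\ne0$, and the upper bounds make $\hat u$ converge on $(1,4)$. If $1<a<4$, the nonnegative sequence $(\sigma-a)^2u$ has transform zero at $a$, so it vanishes. Then $\hat u=0$, a contradiction. If $a\in\{1,4\}$, then $u(t)a^{-t}$ is convex and bounded, hence constant, and the other upper bound gives $u=0$.

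If $a\notin[1,4]$, let $G$ be the sequence with transform $1/((\lambda-1)(4-\lambda))$ on $(1,4)$. Lemma 3 below gives a positive filter $\pi$ with $\pi(\sigma)(\sigma-a)^2G\ge0$. A large multiple of $\pi(\sigma)G$ is a feasible $u$.

## 7 Conclusion

Consistency of real polyhedral systems on $\mathbb Z$ is governed by local conditions on the positive real axis. It is witnessed by elementary trajectories and, for rational data, is $\mathrm P^{\mathrm{NP}}$-complete. The results give no bound on the length of the transient window in Theorem 1. They also do not address integer-valued signals, or the question in [4] of when one system of inequalities implies another.

## Appendix A. Auxiliary results

We use standard facts on linear inequalities from [15].

**Lemma 1 (Rational selection).** Let $A(\xi)$ and $c(\xi)$ have rational-function entries, and let $\lambda_n\to\mu\in[0,\infty]$ strictly monotonically. Suppose that $A(\lambda_n)z\ge c(\lambda_n)$ is solvable for every $n$. Then some rational vector $z(\xi)$ solves the system for all $\lambda$ near $\mu$ on the same side. Its nonzero entries are given by Cramer's rule from a square subsystem. If a fixed linear objective attains its maximum for each $n$, then $z(\lambda_n)$ can be taken optimal for infinitely many $n$.

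*Proof.* For each $n$, take a minimal face of the feasible set, or of the optimal set. It contains a point obtained by solving a nonsingular square subsystem with equality and setting the other unknowns to zero. One subsystem occurs for infinitely many $n$ and defines $z(\xi)$. A rational function that is nonnegative at infinitely many $\lambda_n$ is nonnegative near $\mu$ on that side. ∎

**Lemma 2 (Growth).** Let $r=\sum_ip_i(\sigma)v_i$ be a finite sum, with $p_i\in\mathbb R[\xi]$ and $v_i\ge0$ scalar sequences on $\mathbb Z$.

(a) Let $\mu\in(0,\infty]$. Suppose that $\alpha(r)<\mu$ and that each $p_i$ is positive just to the left of $\mu$. If $\mu<\infty$, suppose also that $\hat v_i^+(\mu)<\infty$ for all $i$. Then $\alpha(v_i)<\mu$ for all $i$.

(b) Suppose that $r=0$, that $\alpha(v_i)=0$ for all $i$, and that each $p_i$ is positive just to the right of $0$. Then $v_i=0$ for all $i$.

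*Proof.* (a) Let $\mu=\infty$ and put $s=\sum_i\sigma^{\deg p_i}v_i$. The leading coefficients of the $p_i$ are positive. Hence $s(t)\le C\big(|r(t)|+\sum_{j=1}^ms(t-j)\big)$ for some $C$ and $m$, and $s$ grows at most exponentially.

For finite $\mu$, rescale so that $\mu=1$ and work on $t\ge0$. Put $D=1-\sigma$ and $(Tv)(t)=\sum_{\tau\ge t}v(\tau)$. On absolutely summable sequences, $TDv=DTv=v$. Write
$$\sum_iD^{k_i}\big(c_i+Db_i(\sigma)\big)v_i=r,\qquad c_i>0,$$
with polynomials $b_i$. Applying $T$ gives
$$\sum_{k_i=0}\big(c_iTv_i+b_i(\sigma)v_i\big)+\sum_{k_i>0}D^{k_i-1}\big(c_i+Db_i(\sigma)\big)v_i=Tr. \tag{3}$$
The sequence $Tr$ decays exponentially. The terms $c_iTv_i$ are nonnegative and all other terms are summable, so $Tv_i$ is summable whenever $k_i=0$. Replace these $v_i$ by $Tv_i\ge v_i$. Then (3) has the original form, with every positive $k_i$ lowered by one. By induction, we may assume that all $k_i$ are zero.

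Now put $s=\sum_ic_iTv_i$ and take $m>\max_i\deg b_i$. Since $s-\sigma^ms=\sum_ic_i\sum_{j<m}\sigma^jv_i$, equation (3) gives $s\le|Tr|+C(s-\sigma^ms)$ for some $C\ge1$. Thus $\sigma^ms\le(1-1/C)s+|Tr|/C$. So $s$, and with it each $v_i$, decays exponentially.

(b) Let $k_i$ be the order of vanishing of $p_i$ at $0$, and put $s=\sum_i\sigma^{k_i}v_i$. Then $s(t)\le C\sum_{j=1}^ms(t+j)$. For $z>\max(1,Cm)$ and any $t_0$, the finite number $S=\sum_{t\ge t_0}s(t)z^t$ satisfies $S\le(Cm/z)S$. Hence $S=0$, and $s=0$. ∎

**Lemma 3 (Positive filtering).** Let $\alpha\in[0,\infty)$ and $\beta\in(0,\infty]$. Let $F,B\in\mathbb R(\xi)$ have all their finite poles in $[0,\alpha]$ and in $\{0\}\cup[\beta,\infty)$, respectively. Suppose that:

- $F(\lambda)\to+\infty$ as $\lambda\downarrow\alpha$, if $\alpha>0$;
- $B(\lambda)\to+\infty$ as $\lambda\uparrow\beta$, if $\beta<\infty$;
- $F+B>0$ on $(\alpha,\beta)$, if $\alpha<\beta$.

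Then some positive filter $\pi$ makes $\pi(\sigma)([F]_++[B]_-)$ nonnegative and not identically zero.

*Proof.* Put $v=[F]_++[B]_-$. Suppose first that $\alpha\ge\beta$. By partial fractions, $v(t)$ is asymptotic to a positive multiple of $t^k\alpha^t$ as $t\to\infty$, and of $|t|^l\beta^t$ as $t\to-\infty$. Hence $v(t)\alpha^{-t}$ exceeds a positive constant for all but finitely many $t$. The filter $\sum_{j<n}(\xi/\alpha)^j$ works for large $n$.

Now let $\alpha<\beta$. Then $v$ is the coefficient sequence of $F+B$ on the annulus $\alpha<|\xi|<\beta$. In lowest terms,
$$F+B=\xi^kP_0(\xi)\,\frac{\prod_j(\xi-c_j)\prod_j(c_j'-\xi)}{\prod_j(\xi-a_j)\prod_j(a_j'-\xi)},$$
where $0<c_j<\alpha$, $c_j'>\beta$, $0<a_j\le\alpha$, $a_j'\ge\beta$, and the polynomial $P_0$ is positive on $[0,\infty)$. If $\alpha>0$, it occurs among the $a_j$. If $\beta<\infty$, it occurs among the $a_j'$.

Each of $1/(\xi-a_j)$ and $1/(a_j'-\xi)$ has nonnegative coefficients on the annulus. By Poincaré's theorem [14], a polynomial positive on $[0,\infty)$ has nonnegative coefficients after multiplication by a suitable positive filter. This takes care of $P_0$.

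For $c>0$, the quotient $(\xi^n-c^n)/(\xi-c)$ is a positive filter. It therefore remains to show that, for large $n$,
$$\prod_j\big(1-c_j^n\sigma^{-n}\big)\prod_j\big(1-(c_j')^{-n}\sigma^n\big)\,G\ge0. \tag{4}$$
Here $G\ge0$ is the coefficient sequence of $1/((\xi-\alpha)(\beta-\xi))$, with a factor omitted when $\alpha=0$ or $\beta=\infty$.

If $\alpha>0$, then $(\sigma-\alpha)G\ge0$, so $c_j^n\sigma^{-n}G\le(c_j/\alpha)^nG$. If $\beta<\infty$, then $(\beta-\sigma)G\ge0$, so $(c_j')^{-n}\sigma^nG\le(\beta/c_j')^nG$. Let $\eta$ be the largest of these ratios and $l$ the number of factors in (4). Expanding the product bounds it below by $(2-(1+\eta)^l)G$, and $\eta\to0$ as $n\to\infty$. This proves (4). The filtered sequence is nonzero because its transform is nonzero. ∎

## Appendix B. Proofs of Theorems 1 and 2

Theorem 1 follows by applying Theorem 2 to (2). In Theorem 2, the implication 2 ⇒ 1 is trivial.

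A tuple of rational functions has *size at most $n$* if it can be written over a common denominator with all degrees at most $n$. Put $n_0=d(q+1)+1$, so that $N=4n_0$.

A local solution at $\mu\in(0,\infty)$ can be *normalized*. Remove all factors $\xi-\mu$ from the common denominator, choose the sign of what remains so that it is positive at $\mu$, and multiply $f$ and $b$ by it. Conditions (L1)–(L3) are preserved. The result consists of Laurent polynomials in $\xi-\mu$, with exponents in $[-N,N]$ if the size was at most $N$. At $0$ and $\infty$, multiplication by the suitably signed denominator gives a polynomial.

### B.1 From a trajectory to a profile (1 ⇒ 3)

Let $v=R(\sigma)w\ge0$ have slack support $I$. In this subsection, $\alpha_i=\alpha(v_i)$ and $\beta_i=\beta(v_i)$, with values in $[0,\infty]$. Call $\alpha_i$ *soft* if $\alpha_i=\infty$, or if $0<\alpha_i<\infty$ and $\hat v_i^+(\alpha_i)<\infty$. Call $\beta_i$ *soft* if $\beta_i=0$, or if $0<\beta_i<\infty$ and $\hat v_i^-(\beta_i)<\infty$.

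Let $w^\pm$ and $v^\pm$ be the parts of $w$ and $v$ supported on $t\ge0$ and $t<0$. Then
$$R(\sigma)w^+=v^++h,\qquad R(\sigma)w^-=v^--h,$$
where $h$ is supported on $[-d,-1]$. Thus $\hat h$ is a polynomial of degree at most $d$.

**Lemma 4 (One end of the time axis).** There are rational vectors of size at most $n_0$ with the following properties.

(a) For $\mu\in(0,\infty)$ and $\delta>0$, there is $f$ with $R_Zf=\hat h_Z$ such that:

- if $\hat v_i^+(\mu)<\infty$, then $R_if$ has no pole at $\mu$, and its value there is within $\delta$ of $\hat v_i^+(\mu)+\hat h_i(\mu)$;
- if $\alpha_i=\mu$ and $\hat v_i^+(\mu)=\infty$, then $R_if\to+\infty$ as $\lambda\downarrow\mu$.

(b) For $\mu\in(0,\infty]$, there is $y_\mu$ such that $R_iy_\mu=0$ if $\alpha_i<\mu$, and $R_iy_\mu>0$ just to the left of $\mu$ if $\alpha_i=\mu$ is soft.

(c) There is $x_0$ such that $R_Zx_0=0$, and $R_ix_0>0$ just to the right of $0$ if $i\in I$ and $\alpha_i=0$.

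*Proof.* (a) Let $H=\{i:\alpha_i\le\mu\}$ and $S=\{i\in H:\hat v_i^+(\mu)=\infty\}$. Put $u=\hat v_H^++\hat h_H$, which is defined for $\lambda>\mu$. Every polynomial row $p$ with $pR_H=0$ satisfies $p(\sigma)(v^+_H+h_H)=0$, so $p(\lambda)u(\lambda)=0$. Hence $u(\lambda)\in\operatorname{im}R_H(\lambda)$ for all but finitely many $\lambda>\mu$.

Consider the linear program that maximizes $s$ over $(f,s)$ subject to
$$R_Z(\lambda)f=\hat h_Z(\lambda),\qquad R_i(\lambda)f\ge s\ \ (i\in S),\qquad s\le\frac1{\lambda-\mu},$$
$$|R_i(\lambda)f-u_i(\mu)|\le\delta\ \ (i\in H\setminus S).$$
As $\lambda\downarrow\mu$, monotone convergence gives $u_i(\lambda)\to u_i(\mu)$ for $i\in H\setminus S$ and $u_i(\lambda)\to\infty$ for $i\in S$. So the program is feasible near $\mu$, and its value tends to $\infty$. Lemma 1 gives a rational feasible point with $s\to\infty$. A rational function bounded on one side of $\mu$ has no pole there. Cramer's rule gives the size bound.

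(b) Let $H=\{i:\alpha_i<\mu\}$, and let $S$ be the set of rows with $\alpha_i=\mu$ soft. If the system $R_H(\lambda)y=0$, $R_S(\lambda)y\ge\mathbf 1$ is solvable along a sequence $\lambda\uparrow\mu$, apply Lemma 1.

Otherwise, for all $\lambda$ just to the left of $\mu$, Farkas' lemma gives a row $p$ with
$$p_SR_S(\lambda)+p_HR_H(\lambda)=0,\qquad p_S\ge0,\qquad \sum_{i\in S}p_i=1.$$
By Lemma 1, $p$ can be taken rational in $\lambda$. Multiplying by the square of its denominator makes it polynomial. Then
$$\sum_{i\in S}p_i(\sigma)v_i=-\sum_{i\in H}p_i(\sigma)v_i,$$
and the right side has forward rate below $\mu$. Lemma 2(a), applied to the nonzero $p_i$ with $i\in S$, gives $\alpha_i<\mu$ for some $i\in S$. This is a contradiction.

(c) Argue as in (b), with $H=Z$, $S=\{i\in I:\alpha_i=0\}$, and $\lambda\downarrow0$. Lemma 2(b) gives the contradiction $v_i=0$ for some $i\in I$. ∎

The same proofs, with Lemma 2 applied in reversed time, give mirror statements:

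- a vector $b$ as in (a), with $\hat v^--\hat h$ in place of $\hat v^++\hat h$ and with $\lambda\uparrow\mu$; in particular, $R_Zb=-\hat h_Z$;
- for $\mu\in[0,\infty)$, a vector $y'_\mu$ such that $R_iy_\mu'=0$ if $\beta_i>\mu$, and $R_iy'_\mu>0$ just to the right of $\mu$ if $\beta_i=\mu$ is soft;
- a vector $x_\infty$ such that $R_Zx_\infty=0$, and $R_ix_\infty>0$ near $\infty$ if $i\in I$ and $\beta_i=\infty$.

For each $\mu\in(0,\infty)$, take $f_\mu$ and $b_\mu$ from (a) and its mirror, and put $x_\mu=f_\mu+b_\mu$. The boundary terms cancel, so $R_Zx_\mu=0$. Choose $\delta$ small enough that $(R_ix_\mu)(\mu)>0$ for every $i\in I$ with $\hat v_i(\mu)<\infty$. This is possible because $\hat v_i(\mu)>0$ for these rows.

Soft rates need not produce poles, so we move them slightly. Let $\Gamma$ be the set of finite positive values among the $\alpha_i$ and $\beta_i$. Define $\alpha'$ by replacing each finite soft $\alpha_i$ by $\alpha_i-\varepsilon$ and each infinite one by $1/\varepsilon$. Define $\beta'$ by replacing each soft $\beta_i$ by $\beta_i+\varepsilon$.

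Take $\varepsilon>0$ so small that the intervals $[0,\varepsilon]$, $[1/\varepsilon,\infty]$, and $[\mu-\varepsilon,\mu+\varepsilon]$ for $\mu\in\Gamma$ are disjoint. Require also that the finitely many vectors attached to each $\mu\in\Gamma\cup\{0,\infty\}$ have no pole in the corresponding interval, except possibly at $\mu$. Finally, require that the signs established near $\mu$ persist to the ends of that interval.

We check that $(I,\alpha',\beta')$ is admissible at each $\nu\in[0,\infty]$.

*Case 1: $\nu\in\{0,\infty\}$.* Use $x_0$ or $x_\infty$.

*Case 2: $\nu\in\Gamma$, or $\nu$ lies outside the intervals.* Here $\alpha'_i<\nu$ exactly when $\hat v_i^+(\nu)<\infty$, and $\alpha_i'=\nu$ exactly when $\alpha_i=\nu$ is not soft. The analogous statements hold for $\beta'$. So $(f_\nu,b_\nu)$ is a local solution.

*Case 3: $\nu\in[\mu-\varepsilon,\mu)$ with $\mu\in\Gamma$.* No $\beta_i'$ equals $\nu$. If $i\in I$ and $\alpha'_i<\nu<\beta_i'$, then $\hat v_i^+(\mu)<\infty$ and $\beta_i\ge\mu$. Thus $R_ix_\mu$ is either positive at $\mu$ or tends to $+\infty$ from the left. In both cases it is positive at $\nu$.

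For $\nu>\mu-\varepsilon$, use the pair $(x_\mu,0)$. For $\nu=\mu-\varepsilon$, use
$$\Big(x_\mu+\frac{y_\mu}{\xi-\nu},\ 0\Big).$$
The added term is annihilated by the rows with $\alpha_i'<\nu$, and it creates the required pole in the rows with $\alpha_i'=\nu$.

*Case 4: $\nu\in[1/\varepsilon,\infty)$.* Here $\beta_i'>\nu$ means $\beta_i=\infty$. Use the pairs of Case 3 with $x_\infty$ and $y_\infty$, adding the second term when $\nu=1/\varepsilon$.

*Case 5: $\nu\in(\mu,\mu+\varepsilon]$ with $\mu\in\Gamma\cup\{0\}$.* This mirrors Cases 3 and 4. Use $(0,x_\mu)$, and at the right endpoint use $(0,\,x_\mu+y_\mu'/(\nu-\xi))$.

All these local solutions have size at most $3n_0+1\le N$. Normalizing them proves statement 3 and the degree bound. ∎

### B.2 From a profile to a trajectory (3 ⇒ 2)

Let $(I,\alpha,\beta)$ be admissible. Take normalized local solutions $(f_\mu,b_\mu)$ and put $x_\mu=f_\mu+b_\mu$. At $\mu\in\{0,\infty\}$, put $f_\mu=x_\mu$ and $b_\mu=0$. Multiply $x_0$ by a negative power of $\xi$, so that its positive rows are bounded away from zero near $0$. Let $J_i=(\alpha_i,\beta_i)$, which may be empty.

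For each $\mu$, choose an interval $U_\mu\ni\mu$, open in $[0,\infty]$, that contains none of the points $0,\infty,\alpha_i,\beta_i$ other than possibly $\mu$. If $U_\mu$ meets $J_i$, then $\alpha_i\le\mu\le\beta_i$. By the local conditions, we can shrink $U_\mu$ so that, for some $\kappa_\mu>0$,
$$R_ix_\mu\ge\kappa_\mu\quad\text{on }U_\mu\cap J_i,\qquad i\in I. \tag{5}$$

By compactness, there are $0=\theta_0<\theta_1<\dots<\theta_K=\infty$ and points $\mu_k$ with $[\theta_{k-1},\theta_k]\subseteq U_{\mu_k}$. Every $\alpha_i$ and $\beta_i$ occurs among the $\mu_k$, because it lies in no other $U_\mu$. For an integer $n$, define
$$\varphi_k(\xi)=\prod_{j=1}^{k-1}(\xi/\theta_j)^n,\qquad f=\sum_{k=1}^K\varphi_kf_{\mu_k},\qquad b=\sum_{k=1}^K\varphi_kb_{\mu_k}.$$
On $[\theta_{k-1},\theta_k]$, the monomial $\varphi_k$ equals $\varphi:=\max_l\varphi_l$.

There is $\rho<1$ such that every $\lambda\notin U_{\mu_l}$ satisfies $\lambda\ge\theta_l/\rho$ or $\lambda\le\rho\,\theta_{l-1}$. In these two cases, $\varphi_l/\varphi$ is at most $(\theta_l/\lambda)^n$ and $(\lambda/\theta_{l-1})^n$, respectively. Outside $U_{\mu_l}$, the norm of $Rx_{\mu_l}$ is at most $C(\lambda^D+\lambda^{-D})$, with $C$ and $D$ independent of $n$. Hence $(\varphi_l/\varphi)Rx_{\mu_l}\to0$ uniformly outside $U_{\mu_l}$ as $n\to\infty$.

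Let $i\in I$ and $\lambda\in J_i$, and consider the terms of $R_i(f+b)/\varphi$ at $\lambda$. By (5), those with $\lambda\in U_{\mu_l}$ are positive, and one of them is at least $\min_k\kappa_{\mu_k}$. The others are uniformly small. So, for large $n$,
$$R_i(f+b)>0\quad\text{on }J_i,\qquad i\in I.$$

All finite poles of $f$ and $b$ lie in $[0,\infty)$. A pole at $\nu>0$ can come only from the terms with $\mu_k=\nu$, whose weights are positive at $\nu$. By (L1) and (L2), the functions $F=R_if$ and $B=R_ib$ therefore satisfy the hypotheses of Lemma 3 for each $i\in I$. Let $\pi$ be the product of the resulting filters, and set
$$w=\pi(\sigma)\big([f]_++[b]_-\big).$$

This trajectory is elementary. A positive filter maps a nonzero nonnegative sequence to another one, so $R_i(\sigma)w$ is nonnegative and nonzero for $i\in I$. For $i\in Z$, the functions $R_if$ and $R_ib$ are Laurent polynomials in $\xi$ with sum zero, so $R_i(\sigma)w=0$. ∎

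## Appendix C. Proof of Theorem 3

### C.1 Upper bound

We compute the largest slack support of an integer system $R(\sigma)w\ge0$. Applied to (2), this decides consistency. It also identifies the rows that are equalities on a nonempty $\mathcal B(R,c)$, since a solution of (2) with $s=0$ can be added to one with $s=1$. Throughout this subsection, local solutions obey the degree bound of Theorem 2.

*Discretization.* Fix which rows are subject to which local requirement. Fix also the orders of the required poles or, at $0$ and $\infty$, the positions of the extreme nonzero coefficients. A local condition then becomes a system of linear inequalities of polynomial size, with entries in $\mathbb Z[\mu]$. Its solvability depends only on the signs at $\mu$ of the minors of its augmented matrix. These minors have degree at most $D$ and coefficients at most $2^D$ in modulus, where $D$ is polynomial in the input length.

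Let $\Theta_0$ be the set of positive roots of all nonzero integer polynomials with these bounds. Root separation [16] lets us add a finite dyadic grid of polynomial bit length to obtain a set $\Theta$ with at least $2g$ points in each component of $(0,\infty)\setminus\Theta_0$. The points of $\Theta$ have descriptions of polynomial length and are separated by $2^{-\mathrm{poly}}$. They can be compared, and signs of integer polynomials at them can be computed, in polynomial time [16]. At such a point, a square subsystem as in Lemma 1 certifies solvability, and one for the Farkas alternative certifies unsolvability.

An increasing homeomorphism of $(0,\infty)$ that fixes $\Theta_0$ preserves admissibility. Hence every slack support belongs to an admissible profile with values in $\Theta\cup\{0,\infty\}$. Given two admissible profiles, adding their local solutions shows that
$$\big(I\cup I',\ \max(\alpha,\alpha'),\ \min(\beta,\beta')\big)$$
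is admissible. So there is a greatest admissible profile $(I^*,\alpha^*,\beta^*)$ with these values, and $I^*$ is the largest slack support.

*Algorithm.* We maintain a profile with $I\supseteq I^*$, $\alpha\ge\alpha^*$, and $\beta\le\beta^*$. Initially $I$ contains all rows, $\alpha_i=\max\Theta$, and $\beta_i=\min\Theta$. Each round has three steps.

**Step 1.** Replace $\alpha$ by the greatest vector $\alpha'\le\alpha$, with entries in $\Theta\cup\{0\}$, for which (L1) alone is solvable at every $\mu$. Only the points $\mu=\alpha_i'$ need checking, so membership in this set of vectors is in NP. The set contains $\alpha^*$ and is closed under maxima. Binary search with the oracle finds each entry of its greatest element. Treat $\beta$ and (L2) symmetrically.

**Step 2.** Look for a point $\mu$ at which the profile is not admissible. At $0$, $\infty$, and the values $\alpha_i,\beta_i$, admissibility is an NP query. Elsewhere no poles are prescribed, so failure has a short certificate. If failure occurs there, it occurs at a point of $\Theta$ or at a rational of polynomial length, which the oracle can find. If there is no failure, stop: the profile is the greatest one.

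**Step 3.** Relax the strict requirements at $\mu$. Replace "positive" by "nonnegative", and "tends to $+\infty$" by "tends to $+\infty$ or has no pole". Let $\mathcal C$ be the convex cone of solutions of the relaxed conditions. It contains the local solutions of $(I^*,\alpha^*,\beta^*)$.

A sum of elements of $\mathcal C$ meets every strict requirement that one of its summands meets. Hence some strict requirement is met by no element of $\mathcal C$, and NP queries identify all such requirements.

- If one of them is the positivity of row $i$, then $i\notin I^*$. Delete $i$ from $I$, and set $\alpha_i=0$ and $\beta_i=\infty$.
- Otherwise one of them is a pole in row $i$. Then $\alpha_i^*<\mu=\alpha_i$ or $\beta_i^*>\mu=\beta_i$. Move that entry to the adjacent value of $\Theta\cup\{0,\infty\}$ in the corresponding direction.

*Number of rounds.* There are at most $g$ deletions. We claim that the second alternative of Step 3 occurs only if $R_Z(\mu)$ has lower rank than $R_Z(\xi)$.

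In that alternative, some $(f^0,b^0)\in\mathcal C$ meets all positivity requirements. Step 1 provides $f$ satisfying (L1). Suppose that the rank does not drop. Then some maximal nonzero minor of $R_Z$ does not vanish at $\mu$. Subtracting a rational vector without a pole at $\mu$, we may therefore assume $R_Zf=0$. For suitable constants $C,\kappa>0$ and $\lambda$ just to the right of $\mu$,
$$R_Zf=0,\qquad |R_if|\le C\ \ (\alpha_i<\mu),\qquad R_if\ge\frac{\kappa}{\lambda-\mu}\ \ (\alpha_i=\mu).$$
By Lemma 1 and normalization, $f$ can be taken within the degree bound. For small $\delta>0$, the pair $(f^0+\delta f,b^0)$ lies in $\mathcal C$ and has all poles required by (L1). The same argument applies to (L2), which proves the claim.

For fixed $Z$, the rank drops at no more than $dq$ points. Each entry of $\alpha$ and $\beta$ moves monotonically, so it leaves each of these points at most once. There are thus $O(g^2dq)$ rounds, and the algorithm runs in polynomial time with an NP oracle.

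### C.2 Lower bound

By Krentel's theorem [17], the following problem is $\mathrm P^{\mathrm{NP}}$-complete. Given a Boolean formula in $x_1,\dots,x_n$ and an index $j_0$, decide whether the formula is satisfiable and $x_{j_0}=1$ in the satisfying assignment that maximizes $\sum_j2^jx_j$. We may assume conjunctive normal form, by adding auxiliary variables as the least significant bits.

The *code* of an assignment is $1+\sum_j2^jx_j$, which is less than $M:=2^{n+1}$. For $a\in\{0,1\}$, let $\Lambda_a$ be the set of codes of satisfying assignments with $x_{j_0}=a$.

*Encoding assignments as rates.* Let $z$ collect the real unknowns $s$, $x_i$, and $y_{ij}$, for $1\le i,j\le n$. Let $A_a(\lambda)z\ge0$ collect the constraints
$$(\lambda-1)s=\sum_j2^jx_j,\qquad(\lambda-1)x_i=\sum_j2^jy_{ij},\qquad y_{ii}=x_i,\qquad x_{j_0}=as,$$
$$x_i\le s,\qquad y_{ij}\le x_i,\qquad y_{ij}\le x_j,\qquad y_{ij}\ge x_i+x_j-s,$$
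together with one inequality per clause: the sum of its literals, written as $x_i$ or $s-x_i$, is at least $s$. The bounds on $y_{ij}$ are McCormick's relaxation of a product [18].

We claim that the system $z\ge0$, $A_a(\lambda)z\ge0$ has a nonzero solution if and only if $\lambda\in\Lambda_a$. An assignment gives a solution with $s=1$ and $y_{ij}=x_ix_j$.

Conversely, a nonzero solution has $s>0$, and we scale it to $s=1$. Suppose that $x_j\in\{0,1\}$ for all $j>i$. Then $y_{ij}=x_ix_j$ for those $j$. With $\theta=\sum_{j\le i}2^jx_j$, the constraints give
$$\theta x_i=\sum_{j\le i}2^jy_{ij}\ge2^ix_i,\qquad \theta(1-x_i)=\sum_{j<i}2^j(x_j-y_{ij})\le(2^i-2)(1-x_i).$$
These inequalities exclude $0<x_i<1$. By downward induction, $x$ is binary, and the claim follows.

*The reduction.* Consider sequences $z,p,m,k,e$ on $\mathbb Z$ subject to
$$z\ge0,\qquad A_1(\sigma)z\ge0,\qquad p\ge0,\qquad r:=-A_0(\sigma)^{\top}p\ge0,$$
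$$p\le s\mathbf 1,\qquad p\le m\mathbf 1,\qquad \sigma m=Mm,$$
and to (1) with $u=r_s$, the entry of $r$ corresponding to $s$. Introducing $\sigma e-e$ as a variable makes the degree one. We show that this system is consistent exactly when the largest code exists and belongs to $\Lambda_1$.

Suppose that it is consistent, and take an elementary solution by Theorem 1. By (1), $r_s\ne0$. Hence $p\neq0$ and $s\ne0$. The constraints make $s$ nondecreasing, so it is eventually positive. As $t\to\infty$, the ratio $s(t+1)/s(t)$ tends to some $\lambda>0$, and the bounded ratio $z(t)/s(t)$ converges. The limit is a nonzero solution of $z\ge0$, $A_1(\lambda)z\ge0$. So $\lambda\in\Lambda_1$.

The upper bounds on $p$ make $\hat p$ converge on $(\lambda,M)$. Suppose that some $\nu\in\Lambda_0$ exceeds $\lambda$, and let $\bar z$ be a corresponding solution with $\bar s=1$. Then
$$0\le\hat p(\nu)^{\top}A_0(\nu)\bar z=-\hat r(\nu)^{\top}\bar z\le-\hat r_s(\nu)<0,$$
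a contradiction. Thus the largest code is in $\Lambda_1$.

Conversely, let the largest code $\lambda$ belong to $\Lambda_1$. Then $[\lambda,M]$ does not meet $\Lambda_0$. By the theorem of the alternative, for each $\nu\in[\lambda,M]$ there is $P>0$ with $-A_0(\nu)^{\top}P>0$. These conditions are open and convex. A partition of unity and the Weierstrass theorem give a polynomial vector $P(\nu)$ that satisfies them throughout $[\lambda,M]$.

Let $p$ be the coefficient sequence of $P(\xi)/((\xi-\lambda)(M-\xi))$ on $\lambda<|\xi|<M$. Lemma 3 applies to every entry of $p$ and of $r=-A_0(\sigma)^{\top}p$. After applying a common positive filter and scaling, we have $p\ge0$, $r\ge0$, and $\sum_tr_s(t)>2$. So (1) is solvable.

The poles at $\lambda$ and $M$ are simple, so $p(t)\le C\min(\lambda^t,M^t)\mathbf 1$ for some $C$. Let $\bar z$ encode the optimal assignment. Taking $z(t)=C\lambda^t\bar z$ and $m(t)=CM^t$ satisfies the remaining constraints. ∎

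## Appendix D. Proof of Corollary 1

If the rank condition holds, the columns of the Hankel matrix affinely span $\mathcal P|_{[1,L]}$. Since $L>d$, a row that is an equality on $\mathcal B$ is an affine equation satisfied by these columns. It therefore holds on $\mathcal P$.

Conversely, assume the stated condition, and call a row *proper* if it is not an equality on $\mathcal P$. By averaging finitely many shifts of elements of $\mathcal B$, we obtain $w\in\mathcal B$ whose slack in every proper row is positive on any prescribed finite interval.

The linear system $\mathcal P-\mathcal P$ is controllable [1, Section 4.1]. So each element of a basis of its length-$L$ windows extends to a finitely supported trajectory. Add small combinations of these trajectories to $w$ at $\dim\mathcal P|_{[1,L]}+1$ well-separated positions inside the interval. The result stays in $\mathcal B$. The windows at these positions vary independently over relatively open subsets of $\mathcal P|_{[1,L]}$, so they can be chosen affinely independent.

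Decidability follows from Theorem 3, applied to $\mathcal B$ and, for each row, to $\mathcal P$ with that single inequality added. Indeed, a row is an equality on $\mathcal P$ exactly when it is an equality on this second system and on the one with the inequality reversed. ∎
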